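# Attention Overload versus Random Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Attention Overload Model (AOM) and the Random Attention Model (RAM) each recover a set of preference orderings from stochastic choice. We determine how the two sets are related when all menus are observed and both models fit. AOM identifies the best alternative exactly when RAM identifies the worst, and it is the same alternative. If $m\geq1$ alternatives violate regularity, RAM accepts less than a fraction $1/(m+1)$ of the orderings that AOM accepts. We find the sharp constant and characterize all pairs of identified sets that can occur. We then require one attention rule to satisfy both restrictions. With $O(k\log k)$ auxiliary alternatives, this joint model can identify any prescribed set of orderings of $k$ alternatives, on data for which the two separate tests together exclude none of those orderings. Under the Exponential Time Hypothesis, the joint model cannot be tested in time polynomial in the size of the data.

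## 1 Introduction

This paper asks whether two nonparametric models of limited attention agree about welfare when both fit the data. In each model, a decision maker with one preference ordering chooses her favorite alternative from a random consideration set. The Random Attention Model (RAM) of Cattaneo, Ma, Masatlioglu, and Suleymanov (2020) assumes that a given *set* is no more likely to be the consideration set in a larger menu. The Attention Overload Model (AOM) of Cattaneo, Cheung, Ma, and Masatlioglu (2026) assumes that a given *alternative* is no more likely to be considered in a larger menu. Both assumptions describe competition for attention, and familiar search procedures satisfy both.

Cattaneo et al. (2026, Section 2.4) observe that the models read a regularity violation differently, and give data that each model explains and the other rejects. They also remark that the restrictions can be imposed together. They do not determine how the identified sets compare when neither model is rejected, or what the joint restriction identifies. We study both questions, assuming throughout that all menus are observed and consideration sets are nonempty.

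Our first contribution is to show that disagreement is systematic. When both models fit, the alternatives that can be best under AOM are exactly those that can be worst under RAM. Consequently, if attention actually satisfies both assumptions, AOM never excludes that the decision maker's worst alternative is her best. This applies to the search-capacity process offered as the foundation of AOM. We also bound the overlap of the identified sets. With $n$ alternatives, of which $m\geq1$ violate regularity, RAM accepts at most a fraction $(n-1)/(n(m+1))$ of the orderings that AOM accepts. The bound is attained whenever $m\leq n-2$.

Our second contribution is a characterization of the pairs of nonempty identified sets that one choice rule can produce. In particular, both models can point identify the preference. When they do, they disagree on at least $n-1$ pairwise comparisons, and they can disagree on all but one. Every possible pair occurs on an open set of choice rules.

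Our third contribution concerns the joint model, in which a single attention rule satisfies both assumptions. Any set of orderings of $k$ alternatives is the restriction of its identified set for some choice rule on $O(k\log k)$ alternatives, and this universe size is optimal up to a constant. The choice rule can be chosen so that intersecting the two separate identified sets reveals nothing about the $k$ alternatives. Under the Exponential Time Hypothesis, testing the joint model by enumerating orderings is optimal up to a constant in the exponent.

The deterministic predecessors of RAM and AOM are the attention filters of Masatlioglu, Nakajima, and Ozbay (2012) and the competition filters of Lleras, Masatlioglu, Nakajima, and Ozbay (2017). Akgün and Gerasimou (2026) compute the compatible primitives of each from experimental data. The closest precedent for the joint model is Lleras et al. (2021), who characterize deterministic consideration with both properties and show that passing the two separate tests is insufficient. We show that under random attention this gap can take an arbitrary form. The general dependence of welfare conclusions on the maintained choice procedure is well known (Bernheim and Rangel, 2009; Rubinstein and Salant, 2012). Here we obtain its exact form for two specific models.

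Section 2 states the models. Section 3 compares their identified sets, and Section 4 treats the joint model. Section 5 concludes. Longer proofs are in the Appendix.

## 2 Choice under Two Attention Restrictions

Let $X$ be a set of $n\geq2$ alternatives. A *menu* is a nonempty subset of $X$, and an *ordering* is a strict linear order. We write $S\setminus b$ for $S\setminus\{b\}$ and $U_\succeq(a)$ for $\{x:x\succeq a\}$.

A *choice rule* $\pi$ gives a distribution $\pi(\cdot|S)$ on every menu $S$, and $\pi(U|S)$ is the probability of $U\cap S$. An *attention rule* $\mu$ gives a distribution $\mu(\cdot|S)$ on the nonempty subsets of every menu $S$. Its *attention frequency* is $\phi(a|S)=\sum_{D\ni a}\mu(D|S)$. The pair $(\succ,\mu)$ *represents* $\pi$ if

$$\pi(a|S)=\sum_{D\subseteq S}\mathbb 1(a\text{ is }\succ\text{-best in }D)\,\mu(D|S)\qquad\text{for all }a\in S.$$

**Assumption 1 (Attention Overload).** If $a\in T\subseteq S$, then $\phi(a|S)\leq\phi(a|T)$.

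**Assumption 2 (Monotonic Attention).** If $D\subseteq S$ and $b\in S\setminus D$, then $\mu(D|S)\leq\mu(D|S\setminus b)$.

**Definition 1 (Identified Sets).** An ordering $\succ$ belongs to $\mathcal A_\pi$ if $(\succ,\mu)$ represents $\pi$ for some $\mu$ satisfying Assumption 1. The set $\mathcal R_\pi$ is defined in the same way with Assumption 2, and $\mathcal J_\pi$ with both assumptions.

Clearly $\mathcal J_\pi\subseteq\mathcal A_\pi\cap\mathcal R_\pi$. For distinct $a$ and $b$, write $a\mathrel{\mathrm P}b$ if $\pi(a|S)>\pi(a|S\setminus b)$ for some $S$ containing both. We use the following known characterizations.

**Proposition 1 (Separate Characterizations).**

(i) *(Cattaneo et al., 2026, Theorem 1.)* An ordering $\succ$ belongs to $\mathcal A_\pi$ if and only if

$$\pi(a|S)\leq\pi(U_\succeq(a)|T)\qquad\text{whenever }a\in T\subseteq S.\tag{1}$$

(ii) *(Cattaneo et al., 2020, Lemma 1 and the proof of Theorem 1.)* An ordering belongs to $\mathcal R_\pi$ if and only if it extends $\mathrm P$.

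Condition (1) is called $\succ$-Regularity. Adding alternatives one at a time shows that, for $a\in T\subseteq S$,

$$\pi(a|S)>\pi(a|T)\quad\Longrightarrow\quad a\mathrel{\mathrm P}b\text{ for some }b\in S\setminus T.\tag{2}$$

Call $a$ *regular* if its choice probability never rises when a menu containing it expands, and *irregular* otherwise. By (2), $a$ is irregular exactly when $a\mathrel{\mathrm P}b$ for some $b$. A regular alternative satisfies (1) under every ordering, and the right side of (1) increases with the upper contour set. This gives a useful fact.

**Lemma 1 (Demotion).** If $\succ\in\mathcal A_\pi$ and $U_{\succeq'}(v)\supseteq U_\succeq(v)$ for every irregular $v$, then $\succ'\in\mathcal A_\pi$.

Some constructions below use exact equalities between probabilities. Their conclusions do not depend on those equalities.

**Proposition 2 (Robustness).** For every $\pi$, there is a nonempty open set of choice rules, arbitrarily close to $\pi$, with the same three identified sets.

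*Proof.* For each model and each ordering, the represented choice rules form a polytope. This polytope contains every rule $\pi'$ under which all alternatives are regular: take $\mu(\{a\}|S)=\pi'(a|S)$. Such rules include a neighborhood of uniform choice. For all small $\lambda>0$ and every such $\pi'$, the rule $(1-\lambda)\pi+\lambda\pi'$ lies in the polytopes that contain $\pi$, by convexity. It lies in no others, because they are closed and finite in number. ∎

## 3 Opposite Revealed Preferences

### 3.1 Best and Worst Alternatives

Suppose that adding $b$ raises the probability of choosing $a$. RAM concludes that $a$ beats $b$, while AOM concludes that something already on the menu beats $a$. The same observation therefore keeps $a$ from the bottom in one model and from the top in the other. When both models fit, nothing else excludes it from either position.

**Theorem 1 (Best–Worst Reversal).** Suppose $\mathcal A_\pi$ and $\mathcal R_\pi$ are nonempty. For any alternative $a$, the following are equivalent:

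1. $a$ is regular;
2. $a$ is best under some ordering in $\mathcal A_\pi$;
3. $a$ is worst under some ordering in $\mathcal R_\pi$.

Hence $a$ is best under every ordering in $\mathcal A_\pi$ if and only if it is worst under every ordering in $\mathcal R_\pi$.

*Proof.* Let $a$ be regular. Moving it to the top preserves membership in $\mathcal A_\pi$ by Lemma 1. Moving it to the bottom preserves membership in $\mathcal R_\pi$, since no $b$ has $a\mathrel{\mathrm P}b$. Conversely, (1) makes the best alternative of an ordering in $\mathcal A_\pi$ regular. The worst alternative of an ordering extending $\mathrm P$ has no $\mathrm P$-successor, so it is regular too. Both conditions in the last sentence of the theorem say that $a$ is the only regular alternative. ∎

**Example 1.** Take the following choice rule.

| $S$ | $\pi(a\mid S)$ | $\pi(b\mid S)$ | $\pi(c\mid S)$ |
|---|---|---|---|
| $\{a,b,c\}$ | 0.2 | 0.4 | 0.4 |
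| $\{a,b\}$ | 0.7 | 0.3 | – |
| $\{b,c\}$ | – | 0.7 | 0.3 |
| $\{a,c\}$ | 0.5 | – | 0.5 |

There are two regularity violations: adding $c$ helps $b$, and adding $a$ helps $c$. AOM point identifies $a\succ b\succ c$. RAM point identifies $b\succ c\succ a$. ▲

In this example at least one model is misspecified. Theorem 1 also has consequences when both are correct.

**Corollary 1 (Correct Specification).** Suppose $(\succ,\mu)$ represents $\pi$ and $\mu$ satisfies both assumptions. Then the $\succ$-worst alternative is best under some ordering in $\mathcal A_\pi$, and the $\succ$-best alternative is worst under some ordering in $\mathcal R_\pi$.

The corollary covers the search-capacity foundation of Cattaneo et al. (2026, Section SA-2.7). There the decision maker draws a menu-independent priority ordering and a capacity $K\geq1$, and considers the first $\min\{K,|S|\}$ alternatives of $S$. They prove Assumption 1. Assumption 2 holds because deleting an unconsidered alternative leaves the consideration set unchanged. Under this process, AOM alone never identifies the best alternative, whatever the distribution of priorities and capacities. Using both models can nevertheless identify the whole ordering.

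**Example 2.** Let the preference be $a\succ b\succ c$, the priority $b,c,a$, and the capacity two. Binary choices are rational, and $b$ is chosen from $\{a,b,c\}$. AOM reveals only $a\succ b$, and RAM reveals only $b\succ c$. The true preference is the only ordering that both accept. ▲

### 3.2 Overlap of the Identified Sets

If all alternatives are regular, both models accept every ordering. Otherwise their overlap is limited.

Call an alternative *isolated* if it belongs to no pair in $\mathrm P$. The best alternative of an ordering in $\mathcal A_\pi\cap\mathcal R_\pi$ is regular and has no $\mathrm P$-predecessor, so it is isolated. Thus the two sets are disjoint as soon as RAM reveals one comparison involving each alternative. The next theorem gives the general bounds.

**Theorem 2 (Sharp Overlap Bounds).** Suppose $\mathcal A_\pi$ and $\mathcal R_\pi$ are nonempty and exactly $m\geq1$ alternatives are irregular. Then

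$$\frac{|\mathcal A_\pi\cap\mathcal R_\pi|}{|\mathcal A_\pi|}\leq\frac{n-1}{n(m+1)}
\qquad\text{and}\qquad
\frac{|\mathcal A_\pi\cap\mathcal R_\pi|}{|\mathcal R_\pi|}\leq\frac{n-m-1}{n}.$$

For each $1\leq m\leq n-2$, some choice rule attains both bounds.

When both models fit, a single regularity violation, however small, makes RAM reject more than half of the orderings that AOM accepts. For an analyst who maintains the search-capacity foundation, also imposing RAM shrinks the identified set by a factor greater than $m+1$.

### 3.3 Characterization

We now describe all pairs of identified sets. Let $\mathcal A$ and $\mathcal R$ be nonempty sets of orderings. We use four terms.

- Write $a\rhd b$ if every ordering in $\mathcal R$ ranks $a$ above $b$.
- Say that $a$ *covers* $b$ if $a\rhd b$ and no $c$ has $a\rhd c\rhd b$.
- Say that $a\in T$ is *outranked in $T$* if no ordering in $\mathcal A$ makes $a$ best in $T$.
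- A *tail* is the set of the $j$ lowest alternatives of some ordering in $\mathcal A$, where $1\leq j\leq n$.

The first two axioms concern the sets separately.

**Axiom 1 (Partial Order).** $\mathcal R$ contains every ordering that extends $\rhd$.

**Axiom 2 (Splicing).** For $\succ,\succ'\in\mathcal A$ and any $j$, the set $\mathcal A$ contains the ordering that follows $\succ$ for the top $j$ positions and ranks the remaining alternatives by $\succ'$.

Splicing is a familiar property: it says that $\mathcal A$ is the set of basic words of an antimatroid (Korte, Lovász, and Schrader, 1991). The next two axioms link the sets. One says that an exclusion made by AOM is accompanied by a comparison revealed by RAM. The other goes in the reverse direction.

**Axiom 3 (Decoy).** If $a$ is outranked in a tail $L$, then $a$ is outranked in $L\setminus b$ for some $b\in X$ with $a\rhd b$.

**Axiom 4 (Cover).** If $a$ covers $b$, then $a$ is outranked in $X\setminus b$.

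To see that the axioms are necessary, let $\mathcal A=\mathcal A_\pi$ and $\mathcal R=\mathcal R_\pi$. By Proposition 1, $\rhd$ is the transitive closure of $\mathrm P$, and Axiom 1 holds. In a spliced ordering, each alternative's upper contour set contains the one it has under $\succ$ or under $\succ'$. Hence (1) is preserved and Axiom 2 holds.

For Axiom 3, take an ordering in $\mathcal A$ with tail $L$, and move $a$ to the top of $L$. The result is not in $\mathcal A$, and only $a$'s upper contour set has shrunk. Therefore $\pi(a|S)>\pi(U|T)$ for some $a\in T\subseteq S$, where $U=(X\setminus L)\cup\{a\}$. By (2), $a\mathrel{\mathrm P}b$ for some $b\notin T$. Any ordering that makes $a$ best in $L\setminus b$ has $U_\succeq(a)\subseteq U\cup\{b\}$, so it violates (1) at the same $T$ and $S$.

Finally, if $a$ covers $b$, then $a\mathrel{\mathrm P}b$. Thus $\pi(a|S)>\pi(a|S\setminus b)$ for some $S$, and (1) prevents $a$ from being best in $X\setminus b$. This is Axiom 4.

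There are no further restrictions.

**Theorem 3 (Characterization).** Let $\mathcal A$ and $\mathcal R$ be nonempty sets of orderings of $X$. There is a choice rule $\pi$ with $\mathcal A_\pi=\mathcal A$ and $\mathcal R_\pi=\mathcal R$ if and only if Axioms 1–4 hold.

The Appendix constructs $\pi$. For singleton sets, the axioms reduce to two conditions.

**Corollary 2 (Simultaneous Point Identification).** Let $x_1\succ\cdots\succ x_n$, and let $\succ'$ be any ordering. There is a choice rule with $\mathcal A_\pi=\{\succ\}$ and $\mathcal R_\pi=\{\succ'\}$ if and only if $x_1$ is $\succ'$-worst and $x_2$ is not $\succ'$-second-worst.

*Proof.* Axioms 1 and 2 are automatic. Axiom 4 fails exactly when $x_1$ covers some alternative or $x_2$ covers $x_1$, so it is equivalent to the stated conditions. Under these conditions, Axiom 3 holds with $b=x_1$ unless $L=X$ and $a=x_2$. In that case take $b$ to be the $\succ'$-second-worst alternative. ∎

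For $n\geq3$, the two point-identified orderings therefore disagree on between $n-1$ and $\binom n2-1$ pairs. Both extremes occur, and by Proposition 2 they occur on open sets of choice rules.

## 4 Imposing Both Restrictions

### 4.1 Revealed Attention and Identified Sets

An ordering in $\mathcal A_\pi\cap\mathcal R_\pi$ may need a different attention rule in each model. Requiring one rule adds information, because monotonic attention bounds attention frequencies from below while attention overload bounds them from above.

Fix an alternative $b$ and a representation $(\succ,\mu)$ of $\pi$. For $a\neq b$, let $\kappa_a(S)$ be the probability that $a$ is chosen from $S$ while $b$ is considered. Then

$$\phi(b|S)=\pi(b|S)+\sum_{a\in S\setminus b}\kappa_a(S).\tag{3}$$

**Lemma 2 (Revealed Attention).** Suppose $\mu$ satisfies Assumption 2, and let $\{a,b\}\subseteq T\subseteq S$ with $a\neq b$.

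(i) $\kappa_a(S)\geq\pi(a|S)-\pi(a|S\setminus b)$.

(ii) If every member of $S\setminus T$ is preferred to $a$, then $0\leq\kappa_a(T)-\kappa_a(S)\leq\pi(a|T)-\pi(a|S)$.

*Proof.* At $S$, the consideration sets that omit $b$ and have best element $a$ carry mass at most $\pi(a|S\setminus b)$. This gives (i). In (ii), the sets $D$ with best element $a$ are the same in both menus. The differences $\mu(D|T)-\mu(D|S)$ over these sets are nonnegative and sum to $\pi(a|T)-\pi(a|S)$. Restricting the sum to sets containing $b$ gives the claim. ∎

Part (i) appears in the proof of Lemma 1 of Cattaneo et al. (2020). Combining such revealed attention with competition is the idea behind the deterministic analysis of Lleras et al. (2021).

Part (ii) moves a lower bound on $\kappa_a$ between menus, provided that certain alternatives are preferred to $a$. By (3), the bounds for different $a$ add up. Their sum can be made to exceed what attention overload allows exactly when all comparisons in a prescribed list hold. The next theorem does this for any collection of lists.

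**Theorem 4 (Universality).** Let $Y$ have $k\geq2$ elements, and let $Q_1,\dots,Q_M$ be irreflexive binary relations on $Y$, with $M\geq1$. There is a strictly positive choice rule $\pi$ on a universe $X\supseteq Y$ of size $k+\lceil\log_2M\rceil+4$ such that:

(i) every ordering of $Y$ is the restriction of an ordering in $\mathcal A_\pi\cap\mathcal R_\pi$;

(ii) an ordering of $Y$ is the restriction of an ordering in $\mathcal J_\pi$ if and only if it extends none of $Q_1,\dots,Q_M$.

**Corollary 3 (Arbitrary Identified Sets).** For every set $\mathcal F$ of orderings of $Y$, there is a choice rule on at most $k+\lceil\log_2k!\rceil+4$ alternatives that satisfies (i) and for which the restriction of $\mathcal J_\pi$ to $Y$ is $\mathcal F$. Some sets $\mathcal F$ require $\Omega(k\log k)$ alternatives, even if (i) is dropped.

For instance, $\mathcal F$ may consist of one ordering and its reverse. The joint model then leaves two candidates on $Y$ without revealing any pairwise comparison there. Neither separate model can do this when $k\geq3$, since their identified sets are closed under splicing, as are the restrictions of those sets.

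### 4.2 Computation

One can decide whether $\mathcal A_\pi\cap\mathcal R_\pi$ is nonempty in time polynomial in the size of the data, by the enumeration argument of de Clippel and Rozen (2021). Every condition in Proposition 1 asks that some upper contour set be large enough. Build an ordering from the top, each time placing any alternative whose conditions are met. If a common ordering exists, its best unplaced alternative is always eligible.

The joint model is harder. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{cN})$.

**Corollary 4 (Complexity).** Let the input be a complete table of rational choice probabilities, of total bit length $B$. Whether $\mathcal J_\pi$ is nonempty can be decided in time $B^{O(\log\log B)}$. Under ETH it cannot be decided in time $B^{o(\log\log B)}$, even when $\mathcal A_\pi\cap\mathcal R_\pi$ is known to be nonempty.

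## 5 Conclusion

AOM and RAM learn from the same regularity violations and move the violating alternatives in opposite directions. On complete data that fit both, the alternatives one model allows at the top are those the other allows at the bottom. Agreement between the models is therefore a demanding robustness check: they never agree that a particular alternative is best.

When both assumptions are credible, as under search with limited capacity, they are complements. Intersecting the identified sets is computationally easy and, if regularity fails, removes most of the orderings that AOM accepts. Requiring a common attention rule can reveal much more, at a superpolynomial worst-case cost under ETH. Our characterizations concern homogeneous preferences and complete menu data. They do not cover additional restrictions such as attentiveness at binary menus.

## Appendix

### A.1 Proof of Theorem 2

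*First bound.* For each irregular $v$, fix $b_v$ with $v\mathrel{\mathrm P}b_v$. Classify orderings by their lowest irregular alternative. It suffices to prove the bound within each class $v$ that meets $\mathcal A_\pi\cap\mathcal R_\pi$. A common ordering in this class ranks $b=b_v$ below $v$, so $b$ is regular.

Let $\Sigma$ be the set of orderings of $X\setminus b$ that have $v$ as their lowest irregular alternative and that belong to $\mathcal A_\pi$ once $b$ is appended at the bottom. By Lemma 1, $b$ can be inserted anywhere in a member of $\Sigma$. The class therefore contains at least $n|\Sigma|$ members of $\mathcal A_\pi$.

A common ordering in the class ranks $b$ below all irregular alternatives, so moving $b$ to the bottom leaves their upper contour sets unchanged. Every common ordering in the class thus comes from inserting $b$ below $v$ in some $\sigma\in\Sigma$.

The $m$ irregular alternatives divide the regular alternatives of $\sigma$ into $m+1$ possibly empty blocks. The top block is nonempty by Theorem 1. Write the block sizes, from top to bottom, as $1+d_0,d_1,\dots,d_m$. Then $d_j\geq0$ and $\sum_jd_j=n-m-2$, and there are $1+d_m$ positions below $v$.

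Fix $j<m$. Hold fixed the order among the irregular alternatives, the order among the regular ones, and every $d_i$ with $i\notin\{j,m\}$. Then $d_j+d_m$ is fixed and $d_m$ determines $\sigma$. Moving one unit from $d_m$ to $d_j$ weakly enlarges the upper contour set of every irregular alternative, so it preserves membership in $\Sigma$. The values of $d_m$ that occur therefore form an initial segment of $\{0,\dots,d_j+d_m\}$.

It follows that the averages over $\Sigma$ satisfy $\bar d_m\leq\bar d_j$. Summing over $j$ gives $(m+1)\bar d_m\leq n-m-2$. The class contains at most

$$|\Sigma|(1+\bar d_m)\leq|\Sigma|\,\frac{n-1}{m+1}$$

common orderings, which proves the first bound.

*Second bound.* The relation $\mathrm P$ is nonempty and acyclic. The last element of a maximal $\mathrm P$-path of positive length is regular and not isolated. Hence at most $n-m-1$ alternatives are isolated. Each is best in exactly a fraction $1/n$ of $\mathcal R_\pi$, because it can be inserted in any position. Every common ordering has an isolated best alternative, so the bound follows.

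*Sharpness.* Partition $X$ into $V$, $\{b\}$, and $O$, with $|V|=m$ and $|O|=n-m-1\geq1$. Let $\mathcal R$ consist of the orderings with $b$ below all of $V$. Let $\mathcal A$ consist of those whose best element of $X\setminus b$ lies in $O$.

Axioms 1 and 2 are immediate. An alternative $a\in T$ is outranked in $T$ exactly when $a\in V$ and $O\subseteq T$, so Axioms 3 and 4 hold with this $b$. Theorem 3, whose proof does not use Theorem 2, supplies a choice rule with these identified sets. Its irregular alternatives are those in $V$. The counts

$$|\mathcal A|=n|O|(n-2)!,\qquad|\mathcal R|=\frac{n!}{m+1},\qquad|\mathcal A\cap\mathcal R|=\frac{|O|(n-1)!}{m+1}$$

give equality in both bounds. ∎

### A.2 Proof of Theorem 3

Necessity was shown in Section 3.3. For sufficiency, fix $\succ_0\in\mathcal A$ and set $\varepsilon=1/(2n)$. Let $h(a,S)=|\{b\notin S:a\rhd b\}|$ if $a$ is outranked in $S$, and $h(a,S)=0$ otherwise. If $a\in S$ is not $\succ_0$-best in $S$, put

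$$\pi(a|S)=\varepsilon\left(1-\frac{h(a,S)}{n^2}\right)\in[\varepsilon/2,\varepsilon].$$

Give the remaining probability to the $\succ_0$-best alternative. This remainder lies between $1-(|S|-1)\varepsilon$ and $1-(|S|-2)\varepsilon$, and exceeds $1/2$.

Let $a\in T\subseteq S$. If $a$ is $\succ_0$-best in $T$, then it is not outranked in $T$, and these bounds give $\pi(a|S)\leq\pi(a|T)$. Otherwise $\pi(a|S)>\pi(a|T)$ exactly when $h(a,S)<h(a,T)$. An alternative outranked in $T$ is outranked in $S$. Hence, in all cases,

$$\pi(a|S)>\pi(a|T)\iff a\text{ is outranked in }T\text{ and }a\rhd b\text{ for some }b\in S\setminus T.\tag{4}$$

By (4), $\mathrm P$ is contained in $\rhd$. By Axiom 4, it contains every covering pair. Axiom 1 then gives $\mathcal R_\pi=\mathcal R$.

Let $\succ\in\mathcal A$. Condition (1) needs checking only when $\pi(a|S)>\pi(a|T)$. Then $a$ is outranked in $T$, so it is neither $\succ$-best in $T$ nor $\succ_0$-best in $S$. Thus $\pi(U_\succeq(a)|T)\geq2(\varepsilon/2)\geq\pi(a|S)$, and $\succ\in\mathcal A_\pi$.

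Now let $\succ\notin\mathcal A$. Choose a member of $\mathcal A$ that shares the longest initial sequence with $\succ$. The remaining alternatives form a tail $L$. Let $a$ be $\succ$-best in $L$. Then $a$ is outranked in $L$, since otherwise splicing would give a longer common sequence.

By Axiom 3, $a$ is outranked in $T=L\setminus b$ for some $b$ with $a\rhd b$. By (4),

$$\pi(a|T\cup\{b\})>\pi(a|T)=\pi(U_\succeq(a)|T).$$

Hence $\succ\notin\mathcal A_\pi$. ∎

### A.3 Proof of Theorem 4

**Step 1: The choice rule.** Let $X$ be the disjoint union $\{t,s\}\cup Y\cup Z\cup\{b,w\}$, where $|Z|=\lceil\log_2M\rceil$. Thus $n\geq6$. Assign one of the given relations to each subset of $Z$, using every relation at least once. Let $Q^S$ be the relation assigned to $S\cap Z$, and let $Q^S(a)=\{x\in Y:x\mathrel{Q^S}a\}$. Set

$$\varepsilon=n^{-3},\qquad\eta=n^{-6},\qquad\delta=n^{-8},\qquad\beta=\varepsilon+(k-1)\delta.$$

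Define a baseline rule $\pi^0$ in two cases.

- If $S$ meets $\{t,s\}$, its *leader* is $t$ when $t\in S$ and $s$ otherwise. Every other member receives $\varepsilon$, and the leader receives the rest.
- If $S$ misses $\{t,s\}$, then $b$ receives $1$ in $\{b\}$, $\beta$ in $\{b,w\}$, and $\varepsilon$ in every other such menu containing it. The members of $S\setminus b$ share the rest equally.

Call $a\in S\cap(Y\cup\{b\})$ *active* in $S$ if one of the following holds:

- $t\notin S$;
- $a=b$ and $w\in S$;
- $a\in Y$, $b\in S$, and $S\cap Q^S(a)=\emptyset$.

The other members of $S\cap(Y\cup\{b\})$ are *idle*. Obtain $\pi(\cdot|S)$ from $\pi^0(\cdot|S)$ by transferring $\delta$ from each idle alternative to $t$. Since $\pi^0(x|S)\geq\varepsilon$ for $x\in S$ and $|\pi-\pi^0|\leq n\delta$, the rule $\pi$ is strictly positive.

Call an ordering *standard* if it has the form $t\succ s\succ Y\succ Z\succ b\succ w$, with any orders inside $Y$ and $Z$. For a standard ordering and $S\neq\{b\}$, let $\ell(S)$ be the best element of $S\setminus b$. We claim that every alternative is regular under $\pi^0$ and that

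$$\pi^0(\ell(T)|T)\geq\pi^0(\ell(T)|S)+n^{-4}\qquad\text{for }T\subsetneq S,\ T\neq\{b\}.\tag{5}$$

Regularity of $b$ is immediate. If $T$ meets $\{t,s\}$, its leader $\ell(T)$ loses at least $\varepsilon$ in $S$, and its other members keep $\varepsilon$.

Suppose instead that $T$ misses $\{t,s\}$. Let $x\in T\setminus b$ and $j=|T\setminus b|$. If $S=T\cup\{b\}$, then $x$ loses at least $\varepsilon/j\geq n^{-4}$. Otherwise $\pi^0(x|T)\geq(1-2\varepsilon)/j$ and $\pi^0(x|S)\leq1/(j+1)$, so $x$ loses at least $n^{-2}-2\varepsilon\geq n^{-4}$. This proves the claim.

**Step 2: The forbidden orderings are excluded.** Let $(\succ,\mu)$ represent $\pi$, with $\mu$ satisfying both assumptions. Here $\succ$ need not be standard.

Since $\pi(b|\{t,b,w\})>\pi(b|\{t,b\})$, Proposition 1(ii) gives $b\succ w$. Hence $\phi(b|\{b,w\})=\pi(b|\{b,w\})=\beta$. For $a\in Y$, irreflexivity gives $\pi(a|\{t,a,b\})>\pi(a|\{t,a\})$. Thus $t\succ a$ by (1).

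Suppose $\succ$ extends one of the relations, assigned to $Z'\subseteq Z$. Put $S^*=Y\cup Z'\cup\{s,b,w\}$. For $a\in Y$, let $T=S^*\setminus Q^{S^*}(a)$ and $R=T\cup\{t\}$. Apply Lemma 2 three times.

- The alternative $a$ is active in $R$ and idle in $R\setminus b$, so $\kappa_a(R)\geq\delta$.
- Since $t\succ a$, we have $\kappa_a(T)\geq\kappa_a(R)$.
- All members of $S^*\setminus T$ are preferred to $a$, and $\pi(a|T)=\pi(a|S^*)=\varepsilon$. Hence $\kappa_a(S^*)=\kappa_a(T)$.

By (3), $\phi(b|S^*)\geq\varepsilon+k\delta>\beta=\phi(b|\{b,w\})$. This contradicts Assumption 1.

**Step 3: An attention rule for the other orderings.** Let $\succ$ be standard and extend none of the relations. For $a$ active in $S$, define $D_a(S)=\{x\in S:a\succeq x\}$, with one exception: if $a\in Y$ and some member of $S\cap Q^S(a)$ is ranked below $a$, remove $b$ from this set. In every case $a$ is best in $D_a(S)$. Moreover,

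$$y\in S\setminus D_a(S)\quad\Longrightarrow\quad a\text{ is active in }S\setminus y\ \text{ and }\ D_a(S\setminus y)=D_a(S).\tag{6}$$

For $a=b$, this holds because $y\notin\{b,w\}$. For $a\in Y$ and $y\succ a$, we have $y\notin Z\cup\{b\}$. Deleting $y$ then preserves $Q^S$, activity, and the alternatives below $a$. In the remaining case, $y=b$ was removed by the exception. Then $S\cap Q^S(a)\neq\emptyset$, so activity requires $t\notin S$, and (6) follows.

Let $N(S)$ count the active $a\in Y$ with $b\in D_a(S)$. If $N(S)=k$, then $Y\subseteq S$ and $\succ$ extends $Q^S$. Therefore $N(S)\leq k-1$.

Set $p(S)=\beta-\pi(b|S)-\delta N(S)$ if $b\in S$ and $|S|\geq2$, and $p(S)=0$ otherwise. Then $0\leq p(S)\leq k\delta$ and $p(\{b,w\})=0$. In particular, the best element of $S$ is $\ell(S)$ whenever $p(S)>0$.

Let $\mu(\cdot|S)$ be the sum of four components:

(a) mass $\delta$ on $D_a(S)$ for each active $a$;

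(b) mass $p(S)$ on $S$;

(c) mass $(n-|S|)\eta$ on $S\setminus b$, if $S\neq\{b\}$;

(d) mass $r(x|S)$ on $\{x\}$ for each $x\in S$, where $r(x|S)$ is $\pi(x|S)$ minus the mass that (a)–(c) put on sets with best element $x$.

Components (a) and (b) have total mass at most $2n\delta$, and $3n\delta\leq\eta/2$. Hence

$$|r(x|S)-\pi^0(x|S)|\leq n^{-5}\qquad\text{and}\qquad|\phi(x|S)-\pi^0(x|S)|\leq n^{-5}.\tag{7}$$

Thus $r>0$, so $\mu$ is an attention rule. By the definition of (d), $(\succ,\mu)$ represents $\pi$.

**Step 4: Verification of the assumptions.** Let $x\in T\subsetneq S$. We show that $r(x|S)\leq r(x|T)$ and $\phi(x|S)\leq\phi(x|T)$. If $x=\ell(T)$, both follow from (5) and (7).

Otherwise $x$ is neither $\ell(T)$ nor $\ell(S)$, and in particular $x\neq t$. A member of $Y\cup\{b\}$ gives up $\delta$ either to component (a) or to $t$. For $R\in\{T,S\}$, therefore,

$$r(x|R)=\pi^0(x|R)-\delta\,\mathbb 1(x\in Y\cup\{b\}).$$

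Regularity of $\pi^0$ gives the inequality for $r$.

If $x\neq b$, then $\phi(x|R)$ is within $3n\delta\leq\eta/2$ of $\pi^0(x|R)+(n-|R|)\eta$. This expression falls by at least $\eta$ from $T$ to $S$, which gives the inequality for $\phi$. If $x=b$, then $\phi(b|\{b\})=1$ and

$$\phi(b|R)=\pi(b|R)+\delta N(R)+p(R)=\beta\qquad\text{whenever }|R|\geq2.$$

Thus Assumption 1 holds.

Each component separately satisfies the inequality in Assumption 2. For (a), this follows from (6). For (b), the considered set omits nothing. For (c), only $b$ can be omitted, and deleting it raises the mass by $\eta$. For (d), it is the monotonicity of $r$. Hence $\succ\in\mathcal J_\pi$, which completes part (ii).

**Step 5: Part (i).** Let $\succ$ be any standard ordering. Repeat Step 3 with $p\equiv0$. The bound on $N(S)$ is no longer needed, and the verification of Assumption 2 is unchanged. Thus $\succ\in\mathcal R_\pi$.

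To check (1), let $x\in T\subsetneq S$.

- If $x$ is not best in $T$, then $\pi(U_\succeq(x)|T)\geq\pi^0(x|T)+\varepsilon-2n\delta\geq\pi(x|S)$.
- If $x\neq b$ is best in $T$, then $x=\ell(T)$, and (5) with $|\pi-\pi^0|\leq n\delta$ gives $\pi(x|T)\geq\pi(x|S)$.
- If $x=b$ is best in $T$, then $T\subseteq\{b,w\}$ and $\pi(b|T)\geq\beta\geq\pi(b|S)$.

Hence $\succ\in\mathcal A_\pi$. ∎

### A.4 Proof of Corollary 3

Apply Theorem 4 with the orderings outside $\mathcal F$ as the relations. If there are none, use one cyclic relation.

For the lower bound, consider a universe of size $n$. The attention rules satisfying both assumptions form a polytope defined by $2^{O(n)}$ inequalities, so it has at most $2^{2^{O(n)}}$ faces. For each ordering, the represented choice rules form a linear image of this polytope. The image is full-dimensional by the proof of Proposition 2, and its distinct facets pull back to distinct faces.

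Thus $\mathcal J_\pi$ is determined by the signs at $\pi$ of $H\leq2^{2^{O(n)}}$ affine functions. In dimension $d\leq n2^n$, such functions have at most $(2H+1)^d$ sign patterns, by the standard bound on the number of faces of a hyperplane arrangement. Universes of size at most $n$ therefore produce at most $2^{2^{O(n)}}$ different restrictions to $Y$. Producing all $2^{k!}$ sets requires $k!\leq2^{O(n)}$, that is, $n=\Omega(k\log k)$. ∎

### A.5 Proof of Corollary 4

For each ordering, membership in $\mathcal J_\pi$ is a linear feasibility problem with at most $3^n$ variables and $2^{O(n)}$ constraints. Since $B\geq2^n$, solving all $n!$ problems takes time $B^{O(\log\log B)}$.

For the lower bound we use Lokshtanov, Marx, and Saurabh (2018, Theorem 2.4). Under ETH, no algorithm decides in time $2^{o(q\log q)}$ whether a graph on $\{1,\dots,q\}^2$ has a clique with one vertex in each row. Encoding such grid problems by ordering constraints is a known device (Kim and Gonçalves, 2013).

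Given the graph, let $Y=\{u_1,\dots,u_q,y_0,\dots,y_q\}$. Forbid each single comparison $y_j\succ y_{j-1}$, $u_i\succ y_0$, and $y_q\succ u_i$. A surviving ordering selects one column $j$ for each row $i$, through $y_{j-1}\succ u_i\succ y_j$, and every selection arises. For each nonadjacent pair $(i,j),(i',j')$ with $i\neq i'$, also forbid the relation consisting of

$$y_{j-1}\succ u_i\succ y_j\qquad\text{and}\qquad y_{j'-1}\succ u_{i'}\succ y_{j'}.$$

Some ordering avoids all these $O(q^4)$ relations exactly when the clique exists.

The proof of Theorem 4 constructs the corresponding table in time $2^{O(q)}$, with $n=2q+O(\log q)$ and $B=2^{\Theta(q)}$. For this table, $\mathcal A_\pi\cap\mathcal R_\pi$ is nonempty, and $\mathcal J_\pi$ is nonempty exactly when the clique exists. A test running in time $B^{o(\log\log B)}$ would solve the clique problem in time $2^{o(q\log q)}$. ∎
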